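\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\MTP}{MTP$_2$}

\title{Sparse Isotonic Regression with Totally Positive Features:\\
Efficient Estimation without Support Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a monotone function of $s$ unknown features out of $d$, from $n$ samples with bounded responses. Inactive features may be very strongly correlated with active ones: we assume only that the unknown joint density of all the features is totally positive (\MTP). For fixed $s\ge3$ and $\delta>0$, we give an estimator with squared $L_2$ risk $(\log d)^{O(1)}n^{-1/s+\delta}$. Its running time is a polynomial in $n$ and $d$ whose degree does not depend on $s$ or $\delta$. The exponent $1/s$ is optimal even for uniform features and a known active set. We also show that this guarantee cannot be obtained by selecting features and then fitting. Unless Clique has a randomized fixed-parameter algorithm, no comparably efficient method that keeps a number of features bounded in terms of $s$ can guarantee, for every $s$, a better than polylogarithmic rate. We give an efficient selection method with a polylogarithmic rate.
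\end{abstract}

\section{Introduction}
For $A\subseteq[d]$, let $x\preceq_A y$ mean that $x_a\le y_a$ for every $a\in A$. Call a function $f$ \emph{$A$-monotone} if $x\preceq_A y$ implies $f(x)\le f(y)$. In the sparse isotonic regression problem of Gamarnik and Gaudio \cite{GG}, one observes $n$ independent copies of a pair $(X,Y)\in[0,1]^d\times[0,1]$. The regression function $f(x)=\E[Y\mid X=x]$ is $A$-monotone for an unknown \emph{active set} $A$ of known size $s$. This formulation includes their Noisy Output Model $Y=f(X)+W$. It also includes their Noisy Input Model $Y=f_0(X+W)$, where $f_0$ is binary and $A$-monotone and $W$ is independent of $X$, since then $f(x)=\E f_0(x+W)$.

Gamarnik and Gaudio take $X$ to be uniform. They prove consistency for an integer program that searches over active sets, and for a faster two-stage method that recovers $A$ and then fits $f$. Their recovery guarantee rests on the fact that an inactive feature is independent of the response. For correlated features, such as the gene expression levels in their experiments, this is false. An inactive feature can be a \emph{proxy}. It can predict $Y$ better than any single active feature, and it can imitate an active feature in one region of the cube but not in another.

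Some assumption on the dependence is needed. If negated copies of features are allowed, the problem contains that of learning sparse parities with noise, which is believed to require time $d^{\Omega(s)}$. We use a standard notion of positive dependence.

\begin{assumption}\label{ass:mtp}
The law $\mu$ of $X$ is \MTP: it has a density $p$ on $[0,1]^d$ such that
\begin{equation}\label{eq:mtp}
p(x)p(y)\le p(x\wedge y)\,p(x\vee y)\qquad\text{for all }x,y.
\end{equation}
\end{assumption}

Examples are independent features, Gaussian copulas whose precision matrix has nonpositive off-diagonal entries, one-factor models with monotone likelihood ratios, and ferromagnetic Ising models with ties broken at random \cite{KR,Fallat}. The density is unknown, and it may vanish or be unbounded. We impose no incoherence or signal strength condition, and $A$ need not be identifiable.

Call an algorithm \emph{efficient} if it runs in time $F(s)(nd)^{O(1)}$, where $F$ is computable and the exponent is absolute. This excludes a search over all $\binom ds$ active sets. Our goal is to find the rate that efficient algorithms can attain. Our main result is that, for $s\ge3$ and any fixed $\delta>0$, an efficient algorithm has squared $L_2(\mu)$ risk at most $C(\log d)^Cn^{-1/s+\delta}$, where $C=C(s,\delta)$. So when $\log d=n^{o(1)}$, proxies cost nothing in the exponent.

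Our second result is that two-stage methods cannot do this. Under a standard complexity assumption, an efficient algorithm that keeps $s$ features, or any computable function of $s$ features, cannot guarantee a better than polylogarithmic rate for every $s$. A polylogarithmic rate is attainable. Thus, for efficient algorithms under Assumption~\ref{ass:mtp}, selecting features is much harder than estimating $f$.

When $A$ is known and the design is a lattice or has a density bounded above and below, the rate $n^{-1/s}$ is established, up to logarithms, by Han et al.\ \cite{HWCS} and Deng and Zhang \cite{DZ}. For product distributions, decision trees and monotone functions are studied in \cite{OS,BLT}. For dependent features, polynomial rates for trees are known under a sufficient impurity decrease assumption \cite{Chi}. The sparse optimal rates of Xu, Cai and Tan \cite{XCT} use a further assumption which ensures that only relevant features are split. Total positivity has been used to remove condition number or incoherence assumptions in parametric graphical models \cite{BKM,KKMM}. Hardness results for estimators with sparse output are known in linear regression \cite{ZWJ,FKT}, and set cover reductions for monotone classes appear in \cite{Bshouty}. To our knowledge, no efficient estimator with the exponent $1/s-\delta$ was known in the presence of general totally positive proxies.

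Several ideas in our proofs come from earlier work. The analysis of a tree through a weak learning inequality is due to Kearns and Mansour \cite{KM}, and splitting by covariance was proposed by Zhang and Ma \cite{ZM}. Lemma~\ref{lem:weak} is a continuous relative of the variance inequality for monotonic measures in \cite{DRT}, and we prove it by the method of duplicate variables \cite{Ginibre}. Refining a grid according to the oscillation of a monotone function follows Gao and Wellner \cite{GW}. The set cover instances in our lower bound follow Lin \cite{Lin}; the underlying inapproximability theorem is due to Karthik, Laekhanukit and Manurangsi \cite{KLM}.

Section~\ref{sec:alg} describes the algorithms. Sections~\ref{sec:est} and~\ref{sec:sel} state the results on estimation and on feature selection. Full specifications and all proofs are in the appendices.

\section{Algorithms for sparse isotonic regression with proxies}\label{sec:alg}
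An \emph{upper slab} is a set $\{x:x_k>t\}$ with $t\in\mathbb R$, and a \emph{lower slab} is the complement of one. A \emph{box} is an intersection of slabs. Conditioning on a box preserves \eqref{eq:mtp}, so our algorithms work with partitions into boxes.

\subsection{The Greedy Algorithm}
The Greedy Covariance Tree (GCT, Algorithm~\ref{alg:gct}) splits each cell along the slab with the largest empirical covariance with $Y$. It may split on proxies throughout. Nevertheless, $O(s^2\log R)$ levels reduce its error by a factor $R$. This uses $R^{O(s^2)}$ cells, where a grid on the active features would use about $R^s$. The optimal exponent requires the second count.

\subsection{The Global Proxy Algorithm}
To reach that count, we use a shallow greedy tree only to compare features. The \emph{type} of a feature is its joint distribution with the leaf of the tree, suitably rounded. The number of types does not depend on $d$. We prove that if the tree approximates $f$ well, then all active features can be replaced at once by arbitrary features of the same types. It is therefore enough to search over one representative per type. Global Proxy Selection (GPS, Algorithm~\ref{alg:gps}) does so on the whole cube. The number of types grows exponentially with the accuracy, which limits GPS to a polylogarithmic rate.

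\subsection{The Local Proxy Algorithm}
Local Proxy Regression (LPR, Algorithm~\ref{alg:lpr}) performs this search only at constant accuracy. It splits a box along the chosen grid and then chooses new proxies inside each cell. Its analysis shows that each step halves a potential that measures the deviation of $f$ in $L_q$, where
\[q=1+2/s.\]
Such a deviation can come from a rare event that no single split detects. LPR finds these events by looking four splits ahead, whatever the value of $s$, and uses them to build a pilot estimate with which it compares grids.

\section{Results on estimation}\label{sec:est}
Throughout, Assumption~\ref{ass:mtp} holds, $Y\in[0,1]$, $n,d\ge2$, and $f:[0,1]^d\to[0,1]$ is Borel and $A$-monotone with $|A|=s$. Norms are taken with respect to $\mu$ unless indicated. We write
\[\ell=\log(nd),\qquad \rho=\ell/n.\]

\subsection{Statistical consistency}
\begin{theorem}\label{thm:gct}
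There are absolute constants $c,C>0$ such that, if $\rho\le1$, GCT with depth $\lfloor\frac12\log_2(1/\rho)\rfloor$ runs in time $O(nd\log^2n)$ and satisfies
\[\E\|\hat f_n-f\|_2^2\le C\rho^{\,c/s^2}.\]
In particular, it is consistent when $n=e^{\omega(s^2)}\log d$.
\end{theorem}
For constant $s$ this is the regime $n=\omega(\log d)$ obtained in \cite{GG} for uniform features.

\subsection{The minimax exponent}
\begin{theorem}\label{thm:main}
For every $s\ge3$ and $\delta>0$, there is a constant $C=C(s,\delta)$ such that LPR, with parameters depending only on $s,\delta,n,d$, runs in time $C(nd)^8$ and satisfies
\[\E\|\hat f_n-f\|_2^2\le\E\|\hat f_n-f\|_q^q\le C(\log d)^C\,n^{-1/s+\delta}.\]
\end{theorem}
All constants in the proof are computable. We do not treat $s\le2$ separately, since there are then at most $d^2$ active sets. The following standard bound shows that $1/s$ cannot be increased.

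\begin{proposition}\label{prop:lower}
Suppose that $\mu$ is uniform, $A$ is known and $Y=f(X)$. Every estimator satisfies $\sup_f\E\|\hat f_n-f\|_2^2\ge c(s)\,n^{-1/s}$, where $c(s)>0$.
\end{proposition}

\begin{corollary}\label{cor:input}
Let $s\ge3$ and $\delta>0$. In the Noisy Input Model, with any law of $W$, the expected error of the classifier $\one\{\hat f_n>1/2\}$ obtained from LPR exceeds the Bayes error by at most $C(\log d)^Cn^{-1/(s+2)+\delta}$.
\end{corollary}

\section{Results on feature selection}\label{sec:sel}
An \emph{$r$-selector} outputs a set $\hat A$ of at most $r$ features, together with an estimate $\hat f_n$ that depends only on those features. Since $A$ need not be identifiable, we judge a selector by its risk. The two-stage method of \cite{GG} has this form with $r=s$.

\begin{theorem}\label{thm:gps}
For every $s$ there are constants $c,C>0$, depending only on $s$, such that GPS is an $s$-selector, runs in time $C(nd)^2$, and for $\rho\le1/2$ satisfies
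\[\E\|\hat f_n-f\|_2^2\le C\big(\log(1/\rho)\big)^{-c}.\]
\end{theorem}

The lower bound uses the randomized form of the conjecture $\mathrm{FPT}\ne\mathrm{W}[1]$.

\begin{assumption}\label{ass:clique}
There is no computable $F$ for which a bounded-error randomized algorithm decides, in time $F(k)N^{O(1)}$, whether an $N$-vertex graph has a clique of size $k$.
\end{assumption}

\begin{theorem}\label{thm:hard}
Suppose Assumption~\ref{ass:clique} holds, and let $r(s)\ge s$ and $F(s)$ be computable. No efficient randomized $r(s)$-selector satisfies
\[\E\|\hat f_n-f\|_2^2\le F(s)\,(\log n)^{-3r(s)^s-4}\]
for all $s$, all $n=d$, and all instances satisfying Assumption~\ref{ass:mtp}. This remains true for noiseless instances, $Y=f(X)$.
\end{theorem}

The obstruction is computational. If GPS is allowed to search over all $s$-tuples of features, it has a polynomial rate; see the remark in Appendix~\ref{app:sel}.

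\section{Conclusion}
With totally positive features and fixed $s\ge3$, sparse isotonic regression can be solved efficiently at the minimax rate, up to factors $n^\delta$ and $(\log d)^{O(1)}$. Under Assumption~\ref{ass:clique}, no efficient method that commits to one small set of features can do the same.

The result concerns exponents. The constant $C(s,\delta)$ is very large, so only GCT is a practical procedure, and our estimates need not be monotone. We leave open whether the factor $n^\delta$ can be removed, and what the optimal dependence on $\log d$ is.

\appendix
\section{Algorithms}\label{app:alg}
A subscript $B$ denotes conditioning on $X\in B$, and a hat denotes the empirical version. Thus $m_B=\E_Bf$, and $\hat m_B$ is the mean response in $B$. Empirical means over a box with no samples are zero. Let $H$ bound the number of slabs needed to define the boxes under consideration, and put
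\[\lambda=C_0H\rho,\qquad \epsilon_B=\sqrt{\lambda/\mu(B)},\qquad \hat\epsilon_B=\sqrt{\lambda/\hat\mu(B)},\]
where $C_0$ is a large absolute constant. Note that $\lambda\ge1/n$. Running times count comparisons and elementary numerical operations. The features enter only through their ranks. An algorithm that exceeds its stated time bound is stopped and outputs $0$.

\begin{algo}[Greedy Covariance Tree; input $B,T$]\label{alg:gct}
Let $\mathcal P_0=\{B\}$. For $t<T$, form $\mathcal P_{t+1}$ by splitting each $P\in\mathcal P_t$ along an upper slab $S$ that maximizes $\widehat{\Cov}_P(Y,\one_S)$. Return $\mathcal P_T$ and the function $\hat M_T$ that equals $\hat m_P$ on each $P\in\mathcal P_T$.
\end{algo}

\begin{algo}[Candidate Grids; input $B,R,\xi,T$]\label{alg:grid}\leavevmode
\begin{enumerate}
\item For each feature $k$, let $t_{k,i}$ be its empirical $i/R$-quantile in $B$, with $t_{k,0}=0$ and $t_{k,R}=1$. Put $I_k(x)=i$ when $t_{k,i-1}<x_k\le t_{k,i}$.
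\item Compute $\mathcal P_T$ by Algorithm~\ref{alg:gct}. The \emph{type} of $k$ is the array of numbers $\hat\mu_B(P\cap\{I_k=i\})$, for $P\in\mathcal P_T$ and $i\in[R]$, each rounded down to a multiple of $\xi/(2^{T+1}R)$. Keep one feature of each type.
\item For every $s$-tuple $(k_1,\dots,k_s)$ of kept features, with repetitions allowed, return the partition of $B$ according to the value of $(I_{k_1},\dots,I_{k_s})$.
\end{enumerate}
\end{algo}
The number of candidate grids is at most
\begin{equation}\label{eq:count}
(2^{T+1}R/\xi+1)^{sR2^T}.
\end{equation}

\begin{algo}[Global Proxy Selection]\label{alg:gps}
Let $R=\lfloor(\log(1/\rho))^{c_*}\rfloor$ and $T=\lceil C_*\log R\rceil$, where $c_*,C_*$ depend on $s$. If $R<2$, output $0$. Otherwise run Algorithm~\ref{alg:grid} on the cube with $\xi=1/R$. Choose the grid that maximizes the sum of $\hat\mu(E)\hat m_E^2$ over its cells $E$. Output its features, and the function equal to $\hat m_E$ on each cell.
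\end{algo}

For the remaining algorithms, $s\ge3$, $0<\delta<1/s$, and
\[H=\ell^6,\quad \alpha=\ell^{-5/\delta},\quad \Lambda=\ell\alpha^{-s},\quad J=\ell^{C_3}n^\delta,\quad \theta=1-\tfrac1s+\delta,\quad \gamma=\theta-\tfrac1q.\]
Then $\theta<1$ and $\gamma>0$. The constants $C_1,C_2,C_3,R,T_0$ depend only on $s$ and $\delta$, and are chosen large in that order.

\begin{algo}[Trimming; input $B$]\label{alg:trim}\leavevmode
\begin{enumerate}
\item Let $\tau=\Lambda(\max_S\widehat{\Cov}_B(Y,\one_S)+\hat\epsilon_B)$, where $S$ ranges over upper slabs. If $\tau\ge1$, return $B^\circ=B$. Otherwise set $B''=B$ and define $\hat w(E)=\hat\E_B[(Y-\hat m_B)\one_E]$.
\item Perform $\lceil2s^4\ell\rceil$ \emph{rounds}, each as follows.
\begin{enumerate}
\item Set $B'=B''$. A \emph{corner} is the intersection of $B'$ with four upper slabs. Corners containing the same samples are counted once. For a corner $Q$, put $z_Q=C_1\tau(\hat\mu_B(Q)^{1/2}+\hat\epsilon_B)$.
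\item A corner $Q$ is \emph{live} until the first time in the round at which $\hat w(Q\cap B'')\le8sz_Q$. A slab $S$ \emph{hits} a live corner $Q$ if $\hat w(Q\cap B''\cap S)\ge\hat w(Q\cap B'')/(2s)$.
\item While some corner is live, choose among the upper slabs with $\hat\mu_B(S)\le\alpha/2$ one that hits the most live corners, and delete it from $B''$.
\end{enumerate}
\item Reset $B''=B$, and repeat Step 2 with lower slabs and with $-\hat w$ in place of $\hat w$.
\item Return all the deleted slabs, and the box $B^\circ$ left after removing them from $B$.
\end{enumerate}
\end{algo}
When slabs $S_1,S_2,\dots$ are deleted from $B$, we call the disjoint boxes $(B\cap S_j)\setminus\bigcup_{i<j}S_i$ the \emph{deleted boxes}.

\begin{algo}[Pilot Estimate; input $B$]\label{alg:pilot}
Trim $B$, and recursively trim each deleted box. The resulting boxes $E^\circ$ partition $B$. Run Algorithm~\ref{alg:gct} on each of them with depth $\lceil C_2\log\ell\rceil$, and return the combined function $\tilde f$.
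\end{algo}

\begin{algo}[Local Proxy Regression]\label{alg:lpr}
Apply the following steps recursively, starting from $B=[0,1]^d$.
\begin{enumerate}
\item Compute the pilot estimate $\tilde f$ on $B$. Define the \emph{score} of a box $E\subseteq B$ by
\[\hat\psi(E)=\hat\mu_B(E)^\gamma\,\big\|(\tilde f-\hat\E_E\tilde f)\one_E\big\|_{L_q(\hat\mu_B)},\]
and let $\hat\sigma=\hat\psi(B)$. If $B$ has no samples or $\hat\sigma\le\ell J\hat\epsilon_B$, make $B$ a \emph{leaf} and set $\hat f_n=\hat m_B$ on it. Otherwise $B$ is \emph{internal}; continue.
\item Let $K=R^\delta$, $\beta=K^{-1/(2s)}$ and $\tilde\phi=(|\tilde f-\hat m_B|-K\hat\sigma)_+$. Repeat $\lceil8s\log R\rceil$ times: among the upper and lower slabs with $\hat\mu_B(S)\le\beta$, delete one that removes the most remaining mass of $\tilde\phi^q\,d\hat\mu_B$. Let $B'$ be the box that remains.
\item Run Algorithm~\ref{alg:grid} with input $(B,R,R^{-6},T_0)$. Intersect the cells of each candidate grid with $B'$, and choose the grid for which these intersections have the least total score.
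\item The \emph{children} of $B$ are these intersections and the boxes deleted in Step 2.
\end{enumerate}
\end{algo}

\section{Proofs for estimation}
We ignore boxes of measure zero. Write $\|\cdot\|_{r,B}$ for the $L_r(\mu_B)$ norm, or quasi-norm if $r<1$, and put
\[D_B=\|f-m_B\|_{1,B},\qquad \sigma_B=\|f-m_B\|_{q,B}.\]
We often use that $\|g-\E g\|_r\le2\|g-c\|_r$ for every probability measure, every $r\ge1$ and every constant $c$.

\subsection{Consequences of total positivity}
We need the FKG inequality \cite{FKG,KR}: if a density on $[0,1]^d$, or a probability mass function on $\{-1,1\}^d$, satisfies \eqref{eq:mtp}, then any two bounded nondecreasing functions have nonnegative covariance. It applies to $\mu_B$ for every box $B$.

\begin{lemma}\label{lem:weak}
For every box $B$, some upper slab $S$ satisfies $\Cov_B(f,\one_S)\ge D_B/(4s)$.
\end{lemma}
\begin{proof}
Let $X,X'$ be independent with law $\mu_B$, and let $\zeta_k=\operatorname{sign}(X_k-X'_k)$. Condition on $X\wedge X'$ and $X\vee X'$. Then $X=x^\zeta$ and $X'=x^{-\zeta}$, where $x^\zeta$ takes the larger of the two values in coordinate $k$ exactly when $\zeta_k=1$. The conditional law of $\zeta$ is proportional to $p(x^\zeta)p(x^{-\zeta})$. It is symmetric, and it satisfies \eqref{eq:mtp} because both factors do.

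Let $g=\one\{f>u\}$ and $G(\zeta)=g(x^\zeta)-g(x^{-\zeta})$. The function $G$ is odd and nondecreasing. It depends only on the signs in $A$, and raising one sign raises it by at most $2$. Hence $\sum_{a\in A}\zeta_a-G$ is also nondecreasing. The FKG inequality gives $\E|G|=\E G^2\le\sum_{a\in A}\E[G\zeta_a]$. Removing the conditioning and integrating over $u$, we obtain
\[D_B\le\E|f(X)-f(X')|\le\sum_{a\in A}\E\big[(f(X)-f(X'))\zeta_a\big]=4\sum_{a\in A}\Cov_B\big(f,F_a(X_a)\big),\]
where $F_a$ is the distribution function of $X_a$ under $\mu_B$. Finally, $F_a(x_a)=\int\one\{x_a>t\}\,dF_a(t)$ is an average of indicators of upper slabs.
\end{proof}
For binary $Y$, the terms $\E[(f(X)-f(X'))\zeta_a]$ are the pairwise signal parameters of \cite{GG}, computed within $B$.

\begin{lemma}\label{lem:cover}
Let $B$ be a box, let $\one_U$ be $A$-monotone, and let $u=\mu_B(U)$. Put $\kappa=1-(1-1/s)^4$.
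\begin{enumerate}
\item[(a)] If $u^{1/s}<b\le1$, then $U$ is covered by $s$ upper slabs, each of $\mu_B$-measure $b$.
\item[(b)] Some intersection $Q$ of four upper slabs has $\mu_B(Q\cap U)\ge u/s^4$ and $\mu_B(Q)\le16u^\kappa$.
\end{enumerate}
The same statements hold with lower slabs when $-\one_U$ is $A$-monotone.
\end{lemma}
\begin{proof}
(a) For $a\in A$, choose $t_a$ with $\mu_B(X_a>t_a)=b$. If some $x\in U$ had $x_a\le t_a$ for all $a\in A$, then $U$ would contain the intersection of these slabs. By the FKG inequality the intersection has measure at least $b^s>u$, a contradiction.

(b) We may assume $u>0$. Let $Q_0$ be the cube. Given $Q_j$, apply (a) in $B\cap Q_j$ with $b=2(u/\mu_B(Q_j))^{1/s}$, and intersect $Q_j$ with the slab that retains the most of $U$. If $b>1$, use the trivial slab. At least a fraction $1/s$ of $U\cap Q_j$ is retained, and $\mu_B(Q_{j+1})\le2u^{1/s}\mu_B(Q_j)^{1-1/s}$. Take $Q=Q_4$.

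The last statement follows by reflecting the cube.
\end{proof}

\subsection{Sampling errors}
Consider the sets $Q\times\{y>u\}$, where $Q$ is an intersection of at most $H$ slabs. They cut out at most $\exp(O(H\ell))$ subsets of any $2n$ points. For a class with this growth, the relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL} say that, with probability at least $1-1/n$, the true and empirical probabilities $P,\hat P$ of every set in the class satisfy $|P-\hat P|\le C\sqrt{H\rho\max(P,\hat P)}$. Since $Y=\int_0^1\one\{Y>u\}\,du$, for large $C_0$ this implies that all such $Q$ satisfy
\begin{equation}\label{eq:dev}
|\hat\mu(Q)-\mu(Q)|,\quad \big|\hat\E[Y\one_Q]-\E[f\one_Q]\big|\ \le\ \tfrac14\sqrt{\lambda(\mu(Q)+\lambda)}.
\end{equation}
From now on we work on this event, so boxes may depend on the data. Its complement adds at most $1/n$ to each risk. By \eqref{eq:dev},
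\begin{equation}\label{eq:mass}
\hat\mu(Q)\le2\mu(Q)+\lambda,\qquad \mu(Q)\le2\hat\mu(Q)+\lambda.
\end{equation}
If $\mu(B)\ge\lambda$, then $|\hat\mu(B)/\mu(B)-1|\le\epsilon_B/2$, and so $\hat\epsilon_B\asymp\epsilon_B$. Moreover, for all boxes $Q\subseteq B$ under consideration and all slabs $S$,
\begin{equation}\label{eq:cond}
|\hat\mu_B(Q)-\mu_B(Q)|,\quad |\hat m_B-m_B|,\quad \big|\widehat{\Cov}_B(Y,\one_S)-\Cov_B(f,\one_S)\big|\ \le\ C\epsilon_B
\end{equation}
with an absolute constant $C$. This follows from \eqref{eq:dev} if $\mu(B)\ge\lambda$, and is trivial otherwise.

\subsection{The greedy tree}
\begin{lemma}\label{lem:tree}
Run Algorithm~\ref{alg:gct} on $B$, and let $M_t=\E_B[f\mid\mathcal P_t]$. With absolute constants $c,C>0$,
\[\|f-M_T\|_{1/2,B}\le C\big(e^{-cT/s^2}D_B+2^{T/2}\epsilon_B\big),\qquad \|\hat M_T-M_T\|_{2,B}\le C2^{T/2}\epsilon_B.\]
\end{lemma}
\begin{proof}
The sample is fixed, and expectations are under $\mu_B$. Let $\Delta_t$ and $e_t$ be the functions equal to $D_P$ and $\epsilon_P$ on each $P\in\mathcal P_t$. Then $\E e_t^2\le2^t\epsilon_B^2$, which with \eqref{eq:cond} proves the second claim.

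If $P$ is split along $S$, the mean of $f$ on either child differs from $m_P$ by at least $|\Cov_P(f,\one_S)|$. So Lemma~\ref{lem:weak} and \eqref{eq:cond} give the pointwise bound
\begin{equation}\label{eq:step}
\Delta_t\le4s|M_{t+1}-M_t|+Cse_t.
\end{equation}
Burkholder's inequality \cite[Theorem 3.1]{Burk} says that the square function $V$ of a martingale with $L_1$ norms at most $D$ satisfies $\mathbb P(V>y)\le3D/y$. Hence $\E V^{1/2}\le2\sqrt{3D}$. We apply this on each $P\in\mathcal P_t$ to the martingale $(M_j-M_t)_{j\ge t}$, whose $L_1$ norms are at most $D_P$.

Put $b_t=\E\Delta_t^{1/2}$, $\Sigma_t=\sum_{j=t}^{T-1}b_j^4$ and $\eta=2^T\epsilon_B^2$. By convexity of the $4$-norm and \eqref{eq:step},
\[\Sigma_t^{1/4}\le\E\Big(\sum_{j=t}^{T-1}\Delta_j^2\Big)^{1/4}\le C\sqrt s\,\big(b_t+\eta^{1/4}\big).\]
Thus $\Sigma_t\le L(b_t^4+\eta)$ with $L=Cs^2$. It follows that $\Sigma_{t+1}\le(1-1/L)\Sigma_t+\eta$, and so
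\[\Sigma_t\le L\big(e^{-t/L}D_B^2+2\eta\big).\]
For $j\le T$ we have $\E[\Delta_T\mid\mathcal P_j]\le2\Delta_j$, and hence $b_T^4\le4b_j^4$. If $T\ge L$, taking $t=\lfloor T/2\rfloor$ gives $b_T^4\le8(e^{-t/L}D_B^2+2\eta)$. If $T<L$, we use $b_T^4\le4D_B^2$. By Jensen's inequality, $\|f-M_T\|_{1/2,B}\le b_T^2$, and the first claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gct}]
Let $B$ be the cube and $H=T+1$. Then $2^T\lambda\le C\rho^{1/4}$. Since $|\hat M_T-f|\le1$, Lemma~\ref{lem:tree} gives
\[\|\hat M_T-f\|_2^2\le\int|f-M_T|^{1/2}d\mu+\int|\hat M_T-M_T|^{1/2}d\mu\le C\rho^{c/s^2}.\]
Each level of the tree is computed by sorting in time $O(nd\log n)$. If $n=e^{\omega(s^2)}\log d$, then $\rho=e^{-\omega(s^2)}$.
\end{proof}

\subsection{Replacing active features by proxies}
\begin{lemma}\label{lem:proxy}
Let $g$ be $A$-monotone, with values in an interval of length $V$. Run Algorithm~\ref{alg:grid} with $0<\xi<1$. Suppose that
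\begin{enumerate}
\item[(i)] $CR2^T\epsilon_B\le\xi$, for a large absolute constant $C$;
\item[(ii)] some function $\bar g$, constant on the cells of $\mathcal P_T$, satisfies $\mu_B(|g-\bar g|>\xi V)\le\xi^{s+1}$.
\end{enumerate}
Then there are a candidate grid $(E_i)_{i\in[R]^A}$, numbers $o_i\in[0,V]$, and a function $g'$ with oscillation at most $o_i$ on $E_i$, such that
\[\|g-g'\|_{2,B}^2\le7s\xi V^2,\qquad \sum_io_i\le sR^{s-1}V,\qquad \sum_i\mu_B(E_i)\,o_i\le\frac{2sV}R.\]
\end{lemma}
\begin{proof}
For $a\in A$, let $k(a)$ be the kept feature with the same type as $a$. By (i) and \eqref{eq:cond}, we have $\mu_B(I_k=j)\le2/R$ for all $k$ and $j$, and
\begin{equation}\label{eq:type}
\sum_{P,j}\big|\mu_B(P\cap\{I_a=j\})-\mu_B(P\cap\{I_{k(a)}=j\})\big|\le\xi.
\end{equation}
Put $I=(I_a)_{a\in A}$, $I'=(I_{k(a)})_{a\in A}$ and $E_i=B\cap\{I'=i\}$. For $i\in\{0,\dots,R\}^A$, let $G(i)$ be the value of $g$ when $x_a=t_{a,i_a}$ for all $a\in A$. Then $G$ is nondecreasing, and $G(I-\one)\le g\le G(I)$. Let $o_i=G(i)-G(i-\one)$, and let $g'$ be $g$ clipped to the interval $[G(I'-\one),G(I')]$.

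\emph{The first bound.} Call $P\in\mathcal P_T$ good if $\mu_P(|g-\bar g|>\xi V)<\xi^s$. By (ii), the other cells have total $\mu_B$-measure at most $\xi$. For each cell $P$, let $u_a$ be the largest $j$ with $\mu_P(I_a\ge j)\ge\xi$, and let $l_a$ be the smallest $j$ with $\mu_P(I_a\le j)\ge\xi$. By the FKG inequality, each of the events $\{I\ge u\}$ and $\{I\le l\}$ has $\mu_P$-measure at least $\xi^s$. If $P$ is good, each therefore contains a point of $P$ at which $|g-\bar g|\le\xi V$. So on a good cell,
\[G(u-\one)\le\bar g+\xi V,\qquad G(l)\ge\bar g-\xi V.\]
On every cell, $\mu_P(I_a\notin[l_a,u_a])\le2\xi$. By \eqref{eq:type} and a union bound, $l\le I'\le u$ holds outside a set of $\mu_B$-measure $3s\xi$. Hence, outside a set of measure $(3s+2)\xi$,
\[G(I'-\one)-2\xi V\le g\le G(I')+2\xi V.\]
Since $|g-g'|\le V$ everywhere, $\|g-g'\|_{2,B}^2\le(3s+4)\xi V^2$.

\emph{The second bound.} The grid $[R]^A$ is a union of at most $sR^{s-1}$ lines in direction $\one$. Along each line, the sum of the $o_i$ telescopes to at most $V$.

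\emph{The third bound.} Write $G(I')-G(I'-\one)$ as a sum of $s$ terms by lowering one argument at a time. Each term has the form $\chi(I_k,X)-\chi(I_k-1,X)$, where $k=k(a)$ and $\chi(i,x)$ is nondecreasing in both arguments, with oscillation at most $V$. For values $j$ of positive probability, put $h(i,j)=\E_B[\chi(i,X)\mid I_k=j]$. Let $j<j'$ be consecutive such values. The FKG inequality in the box $B\cap\{j\le I_k\le j'\}$ gives $h(i,j)\le h(i,j')$, and hence $h(j,j)\le h(j'-1,j')$. Therefore the expectation of the term is
\[\sum_j\mu_B(I_k=j)\big[h(j,j)-h(j-1,j)\big]\le 2V/R.\qedhere\]
\end{proof}

\subsection{The pilot estimate}
Until the end of the proof of Theorem~\ref{thm:main}, we have $s\ge3$, and constants may depend on $s$ and $\delta$. We assume that $n$ is large in terms of $s$ and $\delta$, since otherwise the theorem is trivial. Let $q_2=(1-\kappa/2)^{-1}<2$. The inequality $q_2>q$ is equivalent to $(1-1/s)^4<(s-2)/(s+2)$, that is, to $2s^3-8s^2+7s-2>0$. This holds for all $s\ge3$. Fix $q_1=(q+q_2)/2$.

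\begin{lemma}\label{lem:trim}
Algorithm~\ref{alg:trim} deletes at most $\ell^4$ slabs, each of $\mu_B$-measure at most $\alpha$, and deletes none if $\mu(B)<\lambda$. Moreover, $\mu_B(B^\circ)\ge1/2$ and
\[\|f-m_B\|_{q_1,B^\circ}\le C\Lambda(D_B+\epsilon_B).\]
\end{lemma}
\begin{proof}
We drop the subscript from $m_B,D_B,\epsilon_B$. If $\mu(B)<\lambda$, then $\tau\ge1$ by \eqref{eq:mass}, and the bound is trivial. Otherwise Lemma~\ref{lem:weak}, the bound $\Cov_B(f,\one_S)\le D$, and \eqref{eq:cond} give $\tau\asymp\Lambda(D+\epsilon)$. The lemma is again trivial if $\tau\ge1$, so let $\tau<1$.

Then $\epsilon\le C\alpha/\ell$. By \eqref{eq:cond}, every slab of $\mu_B$-measure $\alpha/4$ is eligible for deletion, and every eligible slab has measure at most $\alpha$. As long as at most $\ell^4$ slabs have been deleted, the remaining box has $\mu_B$-measure at least $1/2$. The count below shows inductively that this is always so.

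Let $\phi=(f-m-\tau)_+$ and $w(E)=\int_E\phi\,d\mu_B$. By Markov's inequality, $\mu_B(\phi>0)\le C/\Lambda<(\alpha/4)^s$. So by Lemma~\ref{lem:cover}(a), the set $\{\phi>0\}$ is covered by $s$ eligible upper slabs $S_1,\dots,S_s$.

\emph{Estimating $w$.} We claim that for every corner $Q$ and every box $E\subseteq Q$ under consideration,
\begin{equation}\label{eq:w}
|\hat w(E)-w(E)|\le z_Q,\qquad z_Q\asymp\tau\big(\mu_B(Q)^{1/2}+\epsilon\big).
\end{equation}
The second statement follows from \eqref{eq:mass}. By \eqref{eq:dev} and \eqref{eq:cond}, $\hat w(E)$ is within $C\epsilon(\mu_B(Q)^{1/2}+\epsilon)$ of $\int_E(f-m)\,d\mu_B$. Also $|f-m-\phi|\le\tau+(m-f)_+$. Since $(m-f)_+$ is nonincreasing, the FKG inequality in $B'$ gives
\[\int_Q(m-f)_+\,d\mu_B\le\mu_B(Q)\,\E_{B'}(m-f)_+\le2D\mu_B(Q).\]
This proves \eqref{eq:w} when $C_1$ is large.

\emph{The length of a round.} Let $Q$ be live, and let $v=\hat w(Q\cap B'')>8sz_Q$. Some $S_a$ contains a fraction $1/s$ of $w(Q\cap B'')$. Then
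\[\hat w(Q\cap B''\cap S_a)\ge(v-z_Q)/s-z_Q\ge v/(2s),\]
so $S_a$ hits $Q$. Consequently the slab chosen by the algorithm hits at least a fraction $1/s$ of the live corners.

Conversely, a slab that hits $Q$ removes at least $v/(2s)-z_Q$ from $w(Q\cap B'')\le v+z_Q$. This is at least a fraction $1/(3s)$. While $Q$ is live, $1\ge w(Q\cap B'')\ge z_Q\ge1/n$. So each corner is hit fewer than $L=\lceil3s\log n\rceil+2$ times.

Give each corner $L$ tokens. Remove one at each hit, and remove the rest when the corner ceases to be live. Each deletion multiplies the total number of tokens by at most $1-1/(sL)$, and a live corner always has a token. There are at most $(d(n+1))^4$ corners, so a round has at most $C\ell^2$ deletions. All rounds together have at most $C\ell^3\le\ell^4/2$. At the end of a round, every corner satisfies
\begin{equation}\label{eq:end}
w(Q\cap B'')\le9sz_Q.
\end{equation}
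This holds for all real thresholds, since liveness depends only on the samples in $Q$.

\emph{The upper tail.} Fix $h\in[2\tau,1]$, and let $U=\{f>m+h\}$. Let $u=\mu_B(U\cap B')$ at the start of a round. Lemma~\ref{lem:cover}(b), applied in $B'$, gives a corner $Q$ with $\mu_B(Q\cap U)\ge u/s^4$ and $\mu_B(Q)\le Cu^\kappa$. There are two cases.

If the round deletes at least half of $Q\cap U$, it multiplies $u$ by at most $1-1/(2s^4)$. Otherwise, since $\phi\ge h/2$ on $U$, \eqref{eq:end} gives $hu\le C\tau(u^{\kappa/2}+\epsilon)$. Using $\epsilon\le\tau$, $h\le1$ and $q_2<2$, we then get
\[u\le C(\tau/h)^{q_2}+C\tau\epsilon/h\le C(\tau/h)^{q_2}.\]
If the first case occurs in every round, then finally $u\le1/n\le\tau^2\le(\tau/h)^{q_2}$. Since $u$ never increases, in both cases $\mu_B(U\cap B^\circ)\le C(\tau/h)^{q_2}$.

The same argument applies to Step 3 and the lower tail. Integrating the two tail bounds, with $q_1<q_2$, gives $\|f-m\|_{q_1,B^\circ}\le C\tau$.
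\end{proof}

\begin{lemma}\label{lem:pilot}
The function $\tilde f$ of Algorithm~\ref{alg:pilot} is constant on each of at most $J$ boxes that partition $B$, and
\[\|f-\tilde f\|_{q,B}\le\sigma_B/\ell+J\epsilon_B.\]
\end{lemma}
\begin{proof}
A box at level $j$ of the recursion has measure at most $\alpha^j$, and nothing is deleted from a box of measure less than $1/n$. So $j\le1+\log n/\log(1/\alpha)$. Hence there are at most $\ell$ levels, and the number $N$ of boxes $E$ that are trimmed is at most $2\ell^4n^\delta$.

Fix such a box $E$, and let $T=\lceil C_2\log\ell\rceil$. We have $D_{E^\circ}\le4D_E$ and $\epsilon_{E^\circ}\le2\epsilon_E$. Conditional expectation is a contraction in $L_{q_1}$, so Lemmas~\ref{lem:tree} and~\ref{lem:trim} give
\[\|f-M_T\|_{1/2,E^\circ}\le Ce^{-cT}(D_E+2^{CT}\epsilon_E),\qquad \|f-M_T\|_{q_1,E^\circ}\le C\Lambda(D_E+\epsilon_E).\]
By H\"older's inequality, $\|\cdot\|_q\le\|\cdot\|_{1/2}^\vartheta\|\cdot\|_{q_1}^{1-\vartheta}$ for some $\vartheta=\vartheta(s)\in(0,1)$. Since $\Lambda$ is a fixed power of $\ell$, we may choose $C_2$ so that, after adding the bound on $\hat M_T-M_T$,
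\[\|f-\tilde f\|_{q,E^\circ}\le\ell^{-3}D_E+\ell^C\epsilon_E.\]
The boxes at any one level are disjoint, so the sum of $\mu_B(E)D_E^q$ over a level is at most $(2\sigma_B)^q$. Also $\sum_E\mu_B(E^\circ)\epsilon_E^2\le N\epsilon_B^2$. By Minkowski's inequality and $q\le2$,
\[\|f-\tilde f\|_{q,B}\le2\ell^{-2}\sigma_B+\ell^C\sqrt N\,\epsilon_B.\]
There are at most $N2^T$ pieces. Both claims follow when $C_3$ is large.
\end{proof}

\subsection{Contraction of the potential}
Let $\mu(B)\ge\lambda$. Suppose that $|g|\le1$, and that $g$ is constant on each of at most $J$ disjoint boxes in $B$ and vanishes elsewhere. Summing \eqref{eq:mass} over these boxes, and using $(J\epsilon_B^2)^{1/q}\le J\epsilon_B$, gives
\begin{equation}\label{eq:norms}
\|g\|_{L_q(\hat\mu_B)}+J\epsilon_B\ \asymp\ \|g\|_{q,B}+J\epsilon_B.
\end{equation}
Together with Lemma~\ref{lem:pilot}, this shows that $\hat\sigma+J\epsilon_B\asymp\sigma_B+J\epsilon_B$ in Algorithm~\ref{alg:lpr}. A box with $\mu(B)<\lambda$ is a leaf, by \eqref{eq:mass} and $\hat\sigma\le1$. Therefore
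\begin{align}
B\text{ is a leaf}&\ \Longrightarrow\ \sigma_B\le C\ell J\epsilon_B,\label{eq:leaf}\\
B\text{ is internal}&\ \Longrightarrow\ \mu(B)\ge\lambda,\quad \hat\sigma\asymp\sigma_B,\quad J\epsilon_B+\|f-\tilde f\|_{q,B}\le C\sigma_B/\ell.\label{eq:int}
\end{align}
Define the potential $\Phi(B)=\mu(B)^\theta\sigma_B$.

\begin{lemma}\label{lem:contract}
If $R$, then $T_0$, and then $n$ are large enough in terms of $s$ and $\delta$, the children $E$ of every internal box $B$ satisfy $\sum_E\Phi(E)\le\Phi(B)/2$.
\end{lemma}
\begin{proof}
In this proof, constants do not depend on $R$ or $T_0$. The notation $o(\cdot)$ refers to $n\to\infty$ with $R$ and $T_0$ fixed, uniformly in $d$, the instance and $B$. Write $\sigma=\sigma_B$. For a box $E\subseteq B$ and any constant $c$,
\begin{equation}\label{eq:psi}
\psi(E):=\frac{\Phi(E)}{\mu(B)^\theta}=\mu_B(E)^\gamma\|(f-m_E)\one_E\|_{q,B}\le2\mu_B(E)^\gamma\|(f-c)\one_E\|_{q,B}.
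\end{equation}
By \eqref{eq:cond}, \eqref{eq:norms} and \eqref{eq:int},
\begin{equation}\label{eq:score}
\psi(E)\le C\hat\psi(E)+o(\sigma),\qquad \hat\psi(E)\le C\psi(E)+o(\sigma).
\end{equation}
We must show that the sum of $\psi$ over the children is at most $\sigma/2$.

\emph{The deleted boxes.} Let $g$ be $f$ clipped to $[\hat m_B-K\hat\sigma,\hat m_B+K\hat\sigma]$, and let $\phi=|f-g|$. Then $|\phi-\tilde\phi|\le|f-\tilde f|$. By Markov's inequality, $\mu_B(\phi>0)\le C/K<(\beta/2)^s$ for large $R$. Apply Lemma~\ref{lem:cover}(a) to the sets $\{f>g\}$ and $\{f<g\}$. It shows that $\phi$ vanishes outside $2s$ slabs of measure $\beta/2$. By \eqref{eq:cond}, these slabs are eligible in Step 2.

By \eqref{eq:norms} and \eqref{eq:int}, the measure $\tilde\phi^q\,d\hat\mu_B$ has total mass at most $C\sigma^q$, and its mass $v_*$ outside the $2s$ slabs is $o(\sigma^q)$. When mass $v$ remains, a greedy deletion removes at least $(v-v_*)/(2s)$. So the mass left on $B'$ is at most $CR^{-4}\sigma^q+v_*$. Using \eqref{eq:norms} and \eqref{eq:int} again, for large $n$,
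\begin{equation}\label{eq:clip}
\|(f-g)\one_{B'}\|_{q,B}\le CR^{-2}\sigma.
\end{equation}
Each deleted box has $\mu_B$-measure at most $2\beta$. By \eqref{eq:psi}, together they contribute at most $C\sigma\beta^\gamma\log R$.

\emph{A good grid exists.} Apply Lemma~\ref{lem:proxy} to $g$, with $V=2K\hat\sigma$ and $\xi=R^{-6}$. Condition (i) holds since $\epsilon_B=o(1)$. For (ii), let $\bar g$ be $M_{T_0}$ clipped to the same interval as $g$. By Markov's inequality, Lemma~\ref{lem:tree} and \eqref{eq:int},
\[\mu_B(|g-\bar g|>\xi V)\le\Big(\frac{\|f-M_{T_0}\|_{1/2,B}}{\xi V}\Big)^{1/2}\le C\xi^{-1/2}e^{-cT_0}+o(1).\]
This is at most $\xi^{s+1}$ when $T_0$ and $n$ are large.

Let $E_i,o_i,g'$ be given by the lemma, and put $\pi_i=\mu_B(E_i)$. Since $V\sqrt\xi\le CR^{-2}\sigma$, \eqref{eq:clip} gives $\|(f-g')\one_{B'}\|_{q,B}\le CR^{-2}\sigma$. Now use \eqref{eq:psi}, H\"older's inequality, and $s(1-\theta)=1-s\delta$:
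\begin{align*}
\frac12\sum_i\psi(E_i\cap B')&\le\sum_i\pi_i^\theta o_i+\sum_i\pi_i^\gamma\|(f-g')\one_{E_i\cap B'}\|_{q,B}\\
&\le\Big(\sum_i\pi_io_i\Big)^\theta\Big(\sum_io_i\Big)^{1-\theta}+R^{s(1-\theta)}\|(f-g')\one_{B'}\|_{q,B}\\
&\le2sVR^{-s\delta}+C\sigma/R\ \le\ C\sigma R^{-\delta}.
\end{align*}

\emph{The chosen grid.} Each grid has at most $R^s$ cells. By \eqref{eq:score}, the grid with least score therefore contributes at most $C\sigma R^{-\delta}+o(\sigma)$. The total over all children is at most
\[C\sigma\big(R^{-\gamma\delta/(2s)}\log R+R^{-\delta}\big)+o(\sigma),\]
which is at most $\sigma/2$ for large $R$ and $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\delta<1/s$. Fix $R$ and $T_0$ as in Lemma~\ref{lem:contract}. Each internal box then has at most $C$ children. The root has potential at most $1$, so generation $j$ has total potential at most $2^{-j}$. By \eqref{eq:int}, an internal box has $\mu(B)\ge\lambda$ and $\sigma_B\ge\epsilon_B\ge\sqrt\lambda$, so $\Phi(B)\ge n^{-3/2}$. Hence there are $O(\log n)$ generations.

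Each generation adds at most $C$ slabs to the description of a box, and the subroutines and their analysis add at most $C\ell^5$ more. So, inductively, every box used above is an intersection of at most $H=\ell^6$ slabs, as \eqref{eq:dev} requires.

Let $E$ be a leaf with parent $B$. By \eqref{eq:cond} and \eqref{eq:leaf},
\[\int_E|f-\hat m_E|^q\,d\mu\le C(\ell J)^2\mu(E)\epsilon_E^q\le C(\ell J)^2\mu(B)\epsilon_B^q,\]
because $\mu(E)\epsilon_E^q=\lambda^{q/2}\mu(E)^{1-q/2}$ increases with $\mu(E)$. Since $\epsilon_B\le\sigma_B$, $q-1=2/s$ and $\mu(B)\ge\lambda$,
\[\mu(B)\epsilon_B^q\le\mu(B)\epsilon_B^{2/s}\sigma_B=\lambda^{1/s}\mu(B)^{1-1/s}\sigma_B\le\lambda^{1/s-\delta}\Phi(B).\]
The potentials of all internal boxes sum to at most $2$. Therefore
\[\|\hat f_n-f\|_q^q\le C(\ell J)^2\lambda^{1/s-\delta}\le C\ell^Cn^{-1/s+3\delta}\le C(\log d)^Cn^{-1/s+4\delta}.\]
If the root is a leaf, the error is at most $C(\ell J)^2\lambda^{q/2}$, which obeys the same final bound. Running the algorithm with $\delta/4$ in place of $\delta$ proves the $L_q$ bound. The $L_2$ bound follows because $|\hat f_n-f|\le1$ and $q\le2$.

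It remains to bound the running time. One deletion in Algorithm~\ref{alg:trim} examines $O((nd)^4)$ corners and $O(nd)$ slabs, at cost $O(n)$ per pair. In each generation, and at each level of Algorithm~\ref{alg:pilot}, the boxes are disjoint, so at most $n$ of them contain samples. The total cost of trimming is thus at most $C\ell^Cn^7d^5\le C(nd)^8$. By \eqref{eq:count}, each internal box has at most $C$ candidate grids, and the remaining steps also fit within this bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Divide $[0,1]^A$ into $m^s$ equal cubes, where $m=\lceil n^{1/s}\rceil$, and index them by $[m]^s$. As in \cite{GG}, consider the $\binom{m+s-2}{s-1}\ge m^{s-1}/(s-1)!$ cubes whose indices sum to $m+s-1$. Let $f$ equal an independent fair bit on each of them. Let it equal $0$ on cubes with a smaller sum and $1$ on cubes with a larger sum. Every such $f$ is monotone. A given cube has no samples with probability $(1-m^{-s})^n\ge1/4$, and its bit is then independent of the data. So the Bayes risk is at least $1/(16m(s-1)!)$.
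\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:input}]
The excess error is the integral of $|2f-1|$ over the set where $\one\{\hat f_n>1/2\}\ne\one\{f>1/2\}$. It is therefore at most $2\|\hat f_n-f\|_1$. By Jensen's inequality, its expectation is at most $2(\E\|\hat f_n-f\|_q^q)^{1/q}$. Now apply Theorem~\ref{thm:main} and note that $sq=s+2$.
\end{proof}

\section{Proofs for feature selection}\label{app:sel}
\begin{proof}[Proof of Theorem~\ref{thm:gps}]
Constants depend on $s$. We may assume that $\rho$ is small, since otherwise the bound is trivial. Take $H=T+2s+2$, so that $\lambda\le C\rho\log R$. Recall that $R$ is a power of $\log(1/\rho)$. If $C_*$ is large, Lemma~\ref{lem:tree} gives $\|f-M_T\|_{1/2}\le\xi^{2s+3}$, and hence $\mu(|f-M_T|>\xi)\le\xi^{s+1}$. Both conditions of Lemma~\ref{lem:proxy} thus hold with $g=f$ and $V=1$. It follows that some candidate grid $\mathcal G$ satisfies $\|f-\E[f\mid\mathcal G]\|_2^2\le C/R$.

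For every grid $\mathcal G$,
\[\sum_{E\in\mathcal G}\mu(E)m_E^2=\|f\|_2^2-\|f-\E[f\mid\mathcal G]\|_2^2.\]
By \eqref{eq:dev} and \eqref{eq:cond}, this sum differs from its empirical version by at most $CR^s\sqrt\lambda$. Replacing $m_E$ by $\hat m_E$ adds at most $CR^s\lambda$ to the squared error. So the output satisfies
\begin{equation}\label{eq:gps}
\|\hat f_n-f\|_2^2\le C/R+CR^s\sqrt\lambda,
\end{equation}
which is at most $C/R$. By \eqref{eq:count}, there are at most $\exp(R^C)$ candidate grids. If $c_*$ is small, this is at most $1/\rho\le n$. Each grid is evaluated in time $Cn$, which gives the time bound.
\end{proof}

\noindent\textbf{Remark.} If all $s$-tuples of features are searched, the grid on $A$ is a candidate. The proof of the third bound in Lemma~\ref{lem:proxy}, with $k(a)=a$, shows that its squared approximation error is at most $2s/R$. No tree is needed, and \eqref{eq:gps} holds with $H=2s$ and $R\asymp\rho^{-1/(2s+2)}$. This gives an inefficient $s$-selector with risk $O(\rho^{1/(2s+2)})$.

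\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that such a selector exists. Let a graph on $N$ vertices and an integer $k\ge3$ be given. Put $s=\binom k2$, $r=r(s)$ and $d=sN^2$. Constants in this proof are computable functions of $k$. We may assume that $N$ exceeds any such constant, since smaller graphs can be searched exhaustively. Steps 1 and 2 are versions of known reductions \cite{Lin,KLM}. We include them because we need a universe of polylogarithmic size.

\emph{Step 1: from cliques to set cover.} Label the vertices by binary strings of length $b=\lceil\log_2N\rceil$. The universe $\mathcal U$ consists of all pairs $\{i,j\}\subseteq[k]$, and all tuples $(i,j,j',t)$ with distinct $i,j,j'\in[k]$ and $t\in[b]$. Thus $|\mathcal U|\le C\log d$.

Create one set for each pair $\{i,j\}$ and each assignment of two adjacent vertices to $i$ and $j$. This set contains the element $\{i,j\}$. For each $t$, it contains all tuples $(i,j,j',t)$ if the vertex assigned to $i$ has $t$th bit $1$, and all tuples $(i,j',j,t)$ otherwise. The same rule is applied with $i$ and $j$ exchanged. Add empty sets to obtain $S_1,\dots,S_d$.

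A cover by at most $s$ sets must use exactly one set for each pair. Such a choice covers both $(i,j,j',t)$ and $(i,j',j,t)$ exactly when the sets for $\{i,j\}$ and $\{i,j'\}$ assign to $i$ vertices with the same $t$th bit. Hence a cover by at most $s$ sets exists if and only if the graph has a $k$-clique.

\emph{Step 2: creating a gap.} By \cite{NSS}, one can construct in time $Cd^{O(1)}$ a family of at most $C\log d$ maps $h:[d]\to[r]$, such that every set of at most $r$ indices is mapped injectively by one of them. The new universe consists of the pairs $(h,\varphi)$, where $h$ is in the family and $\varphi:[r]^s\to\mathcal U$ is arbitrary. Its size is
\[m\le C(\log d)^{r^s+1}.\]
Let $S'_j$ contain $(h,\varphi)$ if $\varphi(v)\in S_j$ for some $v\in[r]^s$ that has $h(j)$ among its entries.

If $S_{j_1},\dots,S_{j_s}$ cover $\mathcal U$, then $S'_{j_1},\dots,S'_{j_s}$ cover the new universe, as one sees by taking $v=(h(j_1),\dots,h(j_s))$. Suppose instead that no $s$ sets cover $\mathcal U$, and let $\hat A\subseteq[d]$ have size at most $r$. Choose $h$ injective on $\hat A$. For each $v$, at most $s$ indices $j\in\hat A$ have $h(j)$ among the entries of $v$. Let $\varphi(v)$ be an element missed by the corresponding sets $S_j$. Then no $S'_j$ with $j\in\hat A$ contains $(h,\varphi)$. So the new instance has a cover of size $s$ if there is a clique, and no cover of size at most $r$ otherwise.

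\emph{Step 3: a totally positive instance.} Identify the new universe with $\{0,\dots,m-1\}$. Independently draw a uniform element $e$ of it, a fair bit $Z$, and variables $U_1,\dots,U_d$ uniform on $[0,1)$. Set
\[V_j=2e+Z\,\one\{e\in S'_j\},\qquad X_j=\frac{V_j+U_j}{2m},\qquad Y=\frac{2e+Z}{2m}.\]
The density of $X$ is $p(x)=(2m)^d\,\mathbb P(V=\lfloor2mx\rfloor)$. The possible values of the vector $V$ form a chain, and the map $x\mapsto\lfloor2mx\rfloor$ preserves $\wedge$ and $\vee$. So \eqref{eq:mtp} holds with equality whenever its left side is positive. If $A$ indexes a cover of size $s$, then $Y=f(X)$ for the $A$-monotone function
\[f(x)=\frac1{2m}\max_{a\in A}\lfloor2mx_a\rfloor.\]

Run the selector, within its time bound, on $n=d$ samples, generating the bits of the $U_j$ as they are read. Accept if it outputs a set $\hat A$ of size at most $r$ that indexes a cover. If the graph has no $k$-clique, we never accept.

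Suppose that the graph has a $k$-clique, and that $\hat A$ fails to cover some element $e_0$. For a fresh sample, conditionally on $e=e_0$, the bit $Z$ is independent of the features in $\hat A$. Every function of those features therefore has squared error at least $\frac1m\cdot\frac1{16m^2}$. By Markov's inequality, the probability that $\hat A$ is not a cover is at most
\[16m^3F(s)(\log d)^{-3r^s-4}\le C/\log d\le1/3.\]
Since $m\le Cd$, the whole procedure takes time $CN^{O(1)}$ with an absolute exponent. This contradicts Assumption~\ref{ass:clique}.
\end{proof}

\end{document}
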